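# Recovering causal structure from a single measured node using conditional DAG models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a conditional DAG, each primary variable has a known cause of its own, called a secondary variable. The graph on the primary variables is known to be identifiable when all variables are measured. We prove that, for finite-state primary variables, it is necessary and sufficient to measure only those without children. In particular, the regression of one binary variable on the secondary variables determines every edge among its ancestors, however many there are. This holds for every DAG and almost all mechanisms, provided each secondary variable takes a number of values linear in the in-degree. A graphical criterion says exactly which unmeasured variables have identifiable distributions, and all causal effects among these variables are identifiable too. Under an explicit rank condition on each mechanism, the graph remains identifiable despite hidden confounding, measurement error and unknown numbers of states. Suppose also that in-degrees are bounded, the law of the secondary variables is known, and each of the $p$ nodes is within $L$ steps of a measured one. The minimax sample size is then $e^{\Theta(L)}\log p$, and it is attained in time polynomial in $p$ and the sample size.

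*Keywords:* graphical models, causal inference, latent variables, instrumental variables, epistasis.

## 1 Introduction

This paper concerns the causal graph of variables $Y_1,\dots,Y_p$, nearly all of which are unmeasured. We work with the conditional DAG (CDAG) models of Oates, Smith and Mukherjee (2014). Each "primary" variable $Y_i$ has a known direct cause $X_i$, and these "secondary" variables may depend on one another arbitrarily. Those authors showed that the graph cannot be identified from the primary variables alone, but can be identified from the two kinds together. They assumed a form of faithfulness, and that the secondary variables are the only confounders.

In molecular biology the two kinds of variable are not equally accessible. Genotypes and transcript levels are recorded genome-wide, whereas the activity of a protein needs a dedicated assay. The cancer study of Oates et al. covered 24 proteins for which paired measurements existed. Geneticists have long ordered the steps of simple pathways from the way mutations interact in a single phenotype (Avery and Wasserman, 1992). It is therefore natural to ask how many primary variables must be measured in a general stochastic network.

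We show that for finite-state primary variables only the childless ones are needed (Theorem 1). The graph is unrestricted, and it is recovered exactly, including edges that run parallel to longer paths. Conditional independence is of no use here, since with one measured node the graph entails no independences among the recorded variables. The information lies instead in the ranks of interactions between secondary variables. We also determine which unmeasured variables have identifiable distributions and effects (Theorem 2) and allow for hidden confounding (Theorem 3). Finally, we give a consistent score, an efficient algorithm and a lower bound on sample size (Theorems 4–6).

Later work on networks with instruments allows unknown targets and confounding in linear models, with every primary variable measured (Li, Shen and Pan, 2023; Chen et al., 2024). Graphs on latent variables are usually identified through measured descendants, whose number grows with the size of the graph (Silva et al., 2006; Kivva et al., 2021; Jiang and Aragam, 2023; Lee and Gu, 2025; Zhang, Wang and Gu, 2026). The nearest statistical result is that of Ni (2026), who gives each latent variable an instrument and permits confounding. That model is linear and needs at least as many measurements as latent variables. In linear non-Gaussian models without secondary variables, a latent variable with one child cannot be detected at all (Dai et al., 2026).

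A second literature studies hidden structure between inputs and outputs. Murray-Watters and Glymour (2015) and Tadepalli and Russell (2021) treat tree-like networks. Vizuete and Hendrickx (2023) show that measuring the sinks identifies the edge functions of certain deterministic networks whose graph is known. Closest in spirit are Angluin et al. (2009), who learn the behaviour of Boolean probabilistic circuits of bounded fan-in and logarithmic depth from one output. Their learner sets hidden wires to values of its choice. Our data are observational, the action of each $X_i$ is unknown, and the target is the graph itself. Lemma 4(ii) adapts their test paths and function injections. It also uses multilinearity in the mechanisms (Darwiche, 2003) to imitate an intervention by a signed combination of available ones. This device is familiar from process tomography, where the available operations are known (Costa and Shrapnel, 2016).

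Section 2 sets out the model, proves the identifiability theorems and turns to estimation. Section 3 gives worked examples and shows what cannot be improved.

## 2 Methodology

### 2.1 A statistical framework for partially measured CDAGs

Let $G$ be a DAG on $V=\{1,\dots,p\}$, with parent sets $\mathrm{pa}(i)$. The primary variable $Y_i$ takes values in $\{1,\dots,k_i\}$, where $k_i\ge2$, and the secondary variable $X_i$ takes $m_i$ values. The law of $X=(X_1,\dots,X_p)$ has full support and is otherwise arbitrary. We write $\delta_b$ for the point mass at $b$.

**Definition 1 (Partially measured CDAG).** A *model* $(G,K)$ consists of a DAG and, for each node $i$, a *mechanism* $K_i$. This is a family of conditional distributions $K_i^x$ indexed by the values $x$ of $X_i$, and
$$
\mathbb P(Y=y\mid X=x)=\prod_{i\in V}K_i^{x_i}(y_i\mid y_{\mathrm{pa}(i)}).
$$
Only $X$ and $Y_O$ are recorded, where $O\subseteq V$ is the set of *measured* nodes. The *response* of the model is $F(x,z)=\mathbb P(Y_O=z\mid X=x)$.

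Edges are read causally, so that an intervention on $Y_i$ replaces $K_i$ by a point mass.

**Assumption 1 (Measured sinks).** Every childless node of $G$ is measured. Equivalently, every node has a directed path, possibly of length zero, to $O$.

This assumption is necessary. The mechanism of an unmeasured childless node does not enter $F$, so nothing can be learned about its parents.

A *table* at node $i$ is a real array $T(y_i\mid y_{\mathrm{pa}(i)})$ whose sum over $y_i$ is the same for all $y_{\mathrm{pa}(i)}$. This sum is its *mass*, and its *free entries* are those with $y_i<k_i$. A non-negative table of mass one is *stochastic*. A *contrast* at $i$ is a table $\sum_x\lambda(x)K_i^x$ with $\sum_x\lambda(x)=0$. For a function $\nu$ of the parent configuration, put
$$
T[\nu]=\sum_{y_{\mathrm{pa}(i)}}\nu(y_{\mathrm{pa}(i)})\,T(\cdot\mid y_{\mathrm{pa}(i)})\in\mathbb R^{k_i}.
$$

**Definition 2 (Richness).** The mechanism $K_i$ is *rich* if the tables $K_i^x$ span the space of all tables at $i$. In that case every table of mass zero is a contrast.

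**Assumption 2 (Variation).** Put $k=\max_i k_i$ and $q_i=\sum_{l\in\mathrm{pa}(i)}(k_l-1)$. At least one of the following holds.

(a) Every mechanism is rich.

(b) For every $i$ we have $m_i\ge 2q_i+k+1$, and the free entries of all the tables $K_i^x$ are jointly algebraically independent over $\mathbb Q$.

**Remark 1.** Algebraic independence holds for Lebesgue-almost all mechanisms. In a binary network, (b) requires $2d+3$ values at a node with $d$ parents. Condition (a) requires $2^d+1$ values, but it is explicit and concerns each mechanism separately.

**Remark 2.** Suppose that a binary $Y_i$ is active with the saturating probability $xg/(1+xg)$. Here $x>0$ is the total amount of protein, and $g=g(y_{\mathrm{pa}(i)})>0$ takes distinct values on the $N$ parent configurations. A non-trivial linear combination of these $N$ functions of $x$ and the constant function has at most $N$ positive zeros. The mechanism is therefore rich on any $N+1$ values of $x$. More generally, Theorems 1 and 3 apply to continuous secondary variables by restricting the response to a finite grid.

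### 2.2 Identifiability of the graph

We will follow a competing model through its own topological order. Each of its variables has only $k_i$ states, which limits the rank of the interaction between $X_i$ and the variables not yet visited. We show that the true response meets these limits only if the order is also topological for $G$.

The difficulty is that the competitor may represent unmeasured states by signed mixtures of the true ones. It may choose these mixtures, as functions of the true parameters, so as to lower later ranks. The first lemma shows that each number chosen in this way can spoil at most one value of a secondary variable. The count is in the spirit of Sontag (2002).

**Lemma 1 (Discarding values).** Suppose that the free entries of $K_i$ are algebraically independent over a subfield $\mathbb F$ of $\mathbb R$. Let $\Pi$ be a linear map from the tables of mass zero at $i$ onto $\mathbb R^N$, with coefficients in $\mathbb Q(s_1,\dots,s_q)$ for some real $s_1,\dots,s_q$. If $m_i\ge q+r+1$, then there are contrasts $T^1,\dots,T^r$ such that the $rN$ coordinates of $\Pi T^1,\dots,\Pi T^r$ are algebraically independent over $\mathbb F$.

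*Proof.* Put $\mathbb F'=\mathbb F(s_1,\dots,s_q)$. Passing to $\mathbb F'$ lowers the transcendence degree of the free entries by at most $q$. After removal of at most $q$ entries, the rest are therefore algebraically independent over $\mathbb F'$. Choose distinct values $x_0,\dots,x_r$ whose tables contain no removed entry, and put $T^\beta=K_i^{x_\beta}-K_i^{x_0}$.

The $rN$ coordinates are the image of the free entries of these $r+1$ tables under a surjective linear map defined over $\mathbb F'$. A non-zero polynomial remains non-zero when composed with a surjection. Hence the coordinates are algebraically independent over $\mathbb F'$, and so over $\mathbb F$. ∎

A *signed distribution* is a real vector whose entries sum to one.

**Lemma 2 (Separation).** Suppose that Assumption 2 holds. Let $\nu$ and $\nu'$ be linearly independent functions of $y_{\mathrm{pa}(c)}$. Suppose that each is a product over the parents, every factor being a signed distribution or an integer vector. Then some contrast $T$ at $c$ has $T[\nu]=0$ and $T[\nu']\neq0$.

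*Proof.* Let $\Pi T$ list the first $k_c-1$ entries of $T[\nu]$ and the first entry of $T[\nu']$. This maps the tables of mass zero onto $\mathbb R^{k_c}$. It suffices to find a contrast with $\Pi T=(0,\dots,0,1)$, which is immediate under (a).

Under (b), apply Lemma 1 with $q=2q_c$ and $r=k_c$. The square matrix with columns $\Pi T^\beta$ has algebraically independent entries and is therefore invertible. ∎

Now let $A\subseteq V$ be *ancestral*, meaning that it contains the parents of its members, and put $R=V\setminus A$. Let $\mu=(\mu_l)_{l\in A}$ be signed distributions on the respective state spaces. Define
$$
F_\mu(x_R,z)=\sum_y 1\{y_O=z\}\prod_{l\in A}\mu_l(y_l)\prod_{i\in R}K_i^{x_i}(y_i\mid y_{\mathrm{pa}(i)}).\tag{1}
$$
For $c\in R$, the *$c$-slices* of $F_\mu$ are the $m_c$ functions of $(x_{R\setminus\{c\}},z)$ obtained by fixing $x_c$.

**Lemma 3 (Rank).** Suppose that Assumptions 1 and 2 hold, and that $\mu_l$ is a point mass for each $l\in A\cap O$. Let $\rho$ be the dimension of the affine hull of the $c$-slices of $F_\mu$. Then $\rho\ge k_c-1$. If equality holds, then every parent $l$ of $c$ lies in $A$, and either $\mu_l$ is a point mass or $c$ is the only child of $l$ in $R$.

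*Proof.* For tables $T_i$, $i\in R$, and a function $h$ of $y_{O\cap R}$, put
$$
\Phi(T;h)=\sum_y h(y_{O\cap R})\prod_{l\in A}\mu_l(y_l)\prod_{i\in R}T_i(y_i\mid y_{\mathrm{pa}(i)}).
$$
Regard $\Phi$ as a matrix whose rows are indexed by $T_c$ and whose columns are indexed by the remaining arguments. Then $\rho$ is its rank when $T_c$ ranges over contrasts and each other $T_i$ ranges over the span of the $K_i^x$.

Let $\rho_0\le\rho$ be the rank when every $T_i$ ranges over contrasts. Let $\rho_*$ be the rank when every $T_i$ ranges over all tables of mass zero.

*Step 1: $\rho_0\ge\min(\rho_*,k_c)$.* Under (a) we have $\rho_0=\rho_*$, so assume (b).

Assign each $l\in A$ that has a child in $R$ to one such child. The other members of $A$ contribute a factor of one to $\Phi$. For a table $T_i$ of mass zero, form $\Pi_iT_i$ as follows. Restrict $y_l$ to the support of $\mu_l$ for every parent $l\in A$, and multiply by $\mu_l(y_l)$ for every $l$ assigned to $i$.

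The map $\Pi_i$ is onto the tables of mass zero on the restricted parent states. Its coefficients lie in a field generated by at most $q_i$ numbers. When $h$ is an indicator function, $\Phi(T;h)$ is a polynomial with *integer* coefficients in the free entries of the $\Pi_iT_i$, since all the weights $\mu_l$ have been absorbed.

Let $r=\min(\rho_*,k_c)$. There are tables $T_i^1,\dots,T_i^r$ of mass zero, for $i\in R$, and indicator functions $h^1,\dots,h^r$ such that
$$
\det\Big[\Phi\big(T_c^\alpha,(T_i^\beta)_{i\ne c};h^\beta\big)\Big]_{\alpha,\beta=1}^r\neq0.
$$
With the $h^\beta$ fixed, this determinant is thus a non-zero integer polynomial in the free entries of the $\Pi_iT_i^\beta$. It suffices to choose contrasts $T_i^\beta$ for which all those entries are algebraically independent over $\mathbb Q$.

Treat the nodes of $R$ one at a time. We maintain the following property: the free entries of the $\Pi_iT_i^\beta$ at treated nodes, together with those of $K_i$ at untreated nodes, are algebraically independent over $\mathbb Q$. To treat $i$, let $\mathbb F$ be generated by the members of this family that belong to other nodes. Apply Lemma 1 with $\Pi=\Pi_i$ and $q=q_i$. This preserves the property and proves Step 1. The weights $\mu_l$ are not retained in $\mathbb F$, so the loss of values does not accumulate from node to node.

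*Step 2: a lower bound on $\rho_*$.* Take
$$
T_i=u_i(y_i)\prod_{j\in\mathrm{pa}(i)}g_{ji}(y_j),\qquad h=\prod_{j\in O\cap R}g_{j0}(y_j),
$$
where each $u_i$ sums to zero and the functions $g$ are arbitrary. Put $u_l=\mu_l$ for $l\in A$. Then
$$
\Phi=\prod_{j\in V}\Big(\sum_{y_j}u_j(y_j)\prod_i g_{ji}(y_j)\Big),
$$
where $i$ runs over the children of $j$ in $R$, and also over $0$ when $j\in O\cap R$. Different factors involve different parameters. By Assumption 1 the inner product over $i$ is non-empty for each $j\in R$.

The factors with $j\notin\{c\}\cup\mathrm{pa}(c)$ involve only column parameters and can be set equal to one. The factor of $c$ pairs a zero-sum vector with an arbitrary vector, so it has rank $k_c-1$. The factor of a parent $l$ pairs the arbitrary vector $g_{lc}$ with $u_l\prod_{i\ne c}g_{li}$. Call its rank $n_l$. Then:

- for $l\in A$, $n_l$ is the size of the support of $\mu_l$ if $l$ has another child in $R$, and is $1$ otherwise;
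- for $l\in R$, $n_l=k_l$ if $l$ is measured or has another child, and $n_l=k_l-1$ otherwise.

Ranks multiply under tensor products, so $\rho_*\ge(k_c-1)\prod_{l\in\mathrm{pa}(c)}n_l$. With Step 1, this gives $\rho\ge\rho_0\ge k_c-1$.

Suppose from now on that $\rho=k_c-1$. Since $2(k_c-1)\ge k_c$, every $n_l$ equals one. The parents in $A$ are therefore as claimed. Any parent in $R$ is binary and unmeasured, and has $c$ as its only child.

*Step 3: there is no parent in $R$.* Suppose that $l_0$ is such a parent. Let $\nu$ be the product of the $\mu_l$ over parents in $A$ and of $\delta_1-\delta_2$ over parents in $R$. Obtain $\nu'$ from $\nu$ by replacing the factor at $l_0$ with $\delta_1$. By Lemma 2 there is a contrast $T$ at $c$ with $T[\nu]=0$ and $T[\nu']\ne0$.

A table of mass zero at a binary node is $\delta_1-\delta_2$ times a function of its parents. So when the other nodes of $R$ carry contrasts, $\Phi$ depends on $T_c$ only through $T_c[\nu]$, and the row of $T$ vanishes on these columns. Since $\rho_0=\rho$, that row vanishes on all the columns that define $\rho$.

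Let $N$ consist of the nodes of $R$ all of whose directed paths to $O$ contain $l_0$. Then $N$ contains $l_0$, but contains neither $c$ nor any measured node. The only edge leaving $N$ is $l_0\to c$. Every node of $R\setminus N$ has a directed path to $O$ that avoids $N$.

Evaluate $\Phi$ with $T$ at $c$, tables $K_i^{x_i}$ on $N$, and contrasts on the rest of $R$. Sum over the parents of $c$ other than $l_0$. Because $T[\nu]=0$, the table $T$ is replaced by $T[\nu']$ for both values of $y_{l_0}$. The variables in $N$ now sum out.

What remains is the matrix defining $\rho_0$ for a smaller model, in which $N$ is deleted and $y_{l_0}=1$ is substituted in $K_c$. That model satisfies Assumption 2, and Steps 1 and 2 used Assumption 1 only for nodes outside $A$. Its matrix therefore has rank at least $k_c-1$. Its rows depend linearly on $T_c[\nu']$, which lies in the $(k_c-1)$-dimensional space of zero-sum vectors. Hence the row of $T$ is non-zero, a contradiction. ∎

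**Theorem 1 (Identifiability).** Let $(G,K)$ satisfy Assumptions 1 and 2. Let $(H,\tilde K)$ be any model with the same state spaces, the same measured set and the same response. Then every edge of $G$ is an edge of $H$. Consequently the DAGs compatible with $F$ are exactly the acyclic supergraphs of $G$, and $G$ is the unique one with fewest edges.

*Proof.* Number the nodes in a topological order of $H$. For a configuration $a=(a_1,\dots,a_t)$, let $\tilde F_a$ be the response of the competing model when its first $t$ variables are set to $a$. We prove the following by induction on $t$.

*The set $A=\{1,\dots,t\}$ is ancestral in $G$. For every $a$ there are signed distributions $\mu^a=(\mu_l^a)_{l\le t}$ with $\tilde F_a=F_{\mu^a}$. Here $\mu_l^a$ depends only on $a_1,\dots,a_l$, and equals $\delta_{a_l}$ if $l\in O$.*

For $t=0$ this says that the responses agree. Assume it for $t$, put $c=t+1$ and fix $a$. Writing $ab$ for $a$ extended by $b$, we have
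$$
F_{\mu^a}=\tilde F_a=\sum_{b=1}^{k_c}\tilde K_c^{x_c}(b\mid a)\,\tilde F_{ab}.\tag{2}
$$
The $c$-slices thus lie in the affine hull of $k_c$ points, so equality holds in Lemma 3. In particular $A\cup\{c\}$ is ancestral.

Moreover, each parent variable of $c$ either is fixed or enters (1) only through $\mu_l^a$ and $K_c$. With $\nu^a=\bigotimes_{l\in\mathrm{pa}(c)}\mu_l^a$, where parents are taken in $G$, it follows that
$$
F_{\mu^a}=\sum_{y=1}^{k_c}K_c^{x_c}[\nu^a](y)\,F_{(\mu^a,\delta_y)}.\tag{3}
$$

The hull of the slices has dimension $k_c-1$, so both $(\tilde F_{ab})_b$ and $(F_{(\mu^a,\delta_y)})_y$ are affine bases for it. Hence there are linearly independent signed distributions $\mu_c^{a1},\dots,\mu_c^{ak_c}$ such that $\tilde F_{ab}=F_{(\mu^a,\mu_c^{ab})}$. Comparing (2) with (3) gives
$$
K_c^x[\nu^a]=\sum_b\tilde K_c^x(b\mid a)\,\mu_c^{ab}\qquad\text{for every }x.\tag{4}
$$
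If $c\in O$, comparing the marginals of $z_c$ gives $\mu_c^{ab}=\delta_b$. This completes the induction.

We next claim that
$$
\tilde K_c^x(\cdot\mid a)=\tilde K_c^x(\cdot\mid a')\text{ for all }x
\quad\Longrightarrow\quad
\mu_l^a=\mu_l^{a'}\text{ for all }l\in\mathrm{pa}(c).\tag{5}
$$
Otherwise $\nu^a$ and $\nu^{a'}$ are distinct and both sum to one, so they are linearly independent. Lemma 2 gives $T=\sum_x\lambda(x)K_c^x$ with $T[\nu^a]=0$ and $T[\nu^{a'}]\ne0$. By (4) and the linear independence of the $\mu_c^{ab}$, we have $\sum_x\lambda(x)\tilde K_c^x(\cdot\mid a)=0$. Then (4) for $a'$ gives $T[\nu^{a'}]=0$, a contradiction.

Finally, let $l\to c$ be an edge of $G$, so that $l<c$. Take $a$ and $a'$ of length $c-1$ that differ only in coordinate $l$. Then $\mu_l^a\ne\mu_l^{a'}$, as these are two members of one basis. By (5), $\tilde K_c$ depends on $a_l$, so $l\to c$ is an edge of $H$.

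Conversely, any acyclic supergraph of $G$ reproduces $F$ by ignoring its additional edges. ∎

### 2.3 Identifiability of causal effects

With the graph in hand, we ask what can be learned about the unmeasured variables themselves. The labels of their states are arbitrary, so identifiability is meant up to a permutation of each variable's labels.

**Definition 3 (Pinned node).** A node is *pinned* if it is measured, or if it has at least two children and none of its parents is a parent of all its children.

The first requirement on an unmeasured node recalls the "two emitted paths" rule, a necessary condition in linear models (Bollen and Davis, 2009).

**Theorem 2 (Causal effects).** Let $(G,K)$ satisfy Assumptions 1 and 2.

(i) Let $(G,\tilde K)$ have the same state spaces and response. After a relabelling of the states of each pinned node, the two models agree on $\mathbb P(Y_S\mid\mathrm{do}(Y_I=y_I),X=x)$ for all disjoint sets $S,I$ of pinned nodes and all $y_I,x$. If every node is pinned, then $\tilde K=K$ after relabelling.

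(ii) Suppose that all entries of $K$ are positive and that $j$ is not pinned. Then the law of $Y_j$ given $X$ is not identifiable, even when $G$ is known.

*Proof.* (i) Use the previous proof with $H=G$, and regard $\mu_j^a$ as a function of a full configuration $a$. If $j$ has at least two children, Lemma 3 at the step of its first child shows that every $\mu_j^a$ is a point mass.

By (5), $\mu_j^a$ depends only on $a_{\mathrm{pa}(c)}$, for each child $c$ of $j$. It also depends only on $(a_j,a_{\mathrm{pa}(j)})$. To see this, note that the vectors $\tilde K_j^x(\cdot\mid a)$ span $\mathbb R^{k_j}$, because the hull of the slices in (2) has full dimension. So (4) determines the $\mu_j^{ab}$ from $\tilde K_j(\cdot\mid a)$ and $\nu^a$, and both of these depend only on $a_{\mathrm{pa}(j)}$.

A function on a product set that depends only on each of several sets of coordinates depends only on their intersection. For pinned $j$, therefore, $\mu_j^a$ is a point mass determined bijectively by $a_j$. Relabel so that $\mu_j^a=\delta_{a_j}$. If all nodes are pinned, (4) now reads $K=\tilde K$.

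In general, replace $O$ by $S$ in the definitions of $F_\mu$ and $\tilde F_a$, and replace the mechanisms on $I$ by the chosen point masses in both models. Identity (4) still holds, trivially so on $I$. Identity (3) still holds, because a parent whose $\mu_l^a$ is not a point mass has one child and lies outside $S$. For a full configuration $a$ we have $F_{\mu^a}=\tilde F_a=1\{a_S=z\}$. Downward induction on the length of $a$, using (3) and (4), gives equality for the empty configuration, which is the claim.

(ii) The node $j$ is unmeasured, and there are two cases.

Case (a): $j$ has a single child $c$. Let $M=(1-\varepsilon)\,\mathrm{Id}+\varepsilon\,\delta_1\mathbf 1^\top$. Replace $K_j$ by $MK_j$, and replace $K_c(\cdot\mid y_j=b,\dots)$ by $\sum_yK_c(\cdot\mid y_j=y,\dots)(M^{-1})_{yb}$. For small $\varepsilon>0$ these tables are stochastic and the response is unchanged. But $\mathbb P(Y_j=1\mid X=x)$ takes a continuum of values as $\varepsilon$ varies.

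Case (b): some parent $l$ of $j$ is a parent of all children of $j$. Define $\tilde Y_j$ by exchanging states 1 and 2 of $Y_j$ whenever $Y_l=1$. Each child can undo the exchange, so we obtain a model on $G$ with the same response.

For any state $b$, the difference $\mathbb P(\tilde Y_j=1\mid x)-\mathbb P(Y_j=b\mid x)$ is a multilinear function of the tables $K_i^{x_i}$ with integer coefficients. It is non-zero for suitable constant deterministic tables, since the two events differ. Under either part of Assumption 2 it is therefore non-zero for some $x$. So the new law is not a relabelling of the old one. ∎

### 2.4 Hidden confounding and measurement error

We now enlarge the model and no longer assume that the numbers of states are known.

**Definition 4 (Confounded CDAG).** Let $U=(U_1,\dots,U_p)$ be unmeasured finite-state variables, independent of $X$, with an arbitrary joint law. A *confounded model* has
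$$
\mathbb P(Y=y\mid X=x,U=u)=\prod_iK_i^{x_i}(y_i\mid y_{\mathrm{pa}(i)},u_i).
$$
For each $o\in O$ we record a variable $Z_o\in[0,1]$ with $\mathbb E[Z_o\mid X,U,Y]=h_o(Y_o)$. The function $h_o$ is unknown and satisfies $\max h_o-\min h_o\ge\gamma$ for some $\gamma>0$.

Tables and richness are defined as before, with $U_i$ counted as an additional parent. We call the model *$\Lambda$-rich* if every stochastic table at every node $i$ equals $\sum_x\lambda(x)K_i^x$ for some weights with $\|\lambda\|_1\le\Lambda$. A model with rich mechanisms is $\Lambda$-rich for some finite $\Lambda\ge1$.

Put $f_o(x)=\mathbb E[Z_o\mid X=x]$. For $i\ne j$, an *$(i,j)$-section* of $f_o$ is a function
$$
g(x_i,x_j)=\sum_{x_{V\setminus\{i,j\}}}\lambda(x_{V\setminus\{i,j\}})\,f_o(x),
$$
where the weights $\lambda$ are arbitrary real numbers. Write $\mathrm{osc}_i\,g$ for the largest change in $g$ that can be produced by altering $x_i$ alone.

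**Lemma 4 (Edge criterion).** Consider a $\Lambda$-rich confounded model and distinct nodes $i,j$.

(i) If $i\in\mathrm{pa}(j)$, then every $(i,j)$-section $g$ satisfies $\mathrm{osc}_j\,g\le4\Lambda^2\,\mathrm{osc}_i\,g$.

(ii) Let $\pi$ be a directed path of length $r$ from $j$ to $o\in O$, and put $B=(\pi\setminus\{j\})\cup\mathrm{pa}(j)$. There are weights $\lambda(x_B)$ with $\|\lambda\|_1\le\Lambda^{r+|\mathrm{pa}(j)|}$ such that $\sum_{x_B}\lambda(x_B)f_o(x)$ is a function $\phi$ of $x_j$ alone, with $\mathrm{osc}_j\,\phi\ge\gamma/\Lambda$.

*Proof.* (i) We have $g(x_i,x_j)=\Gamma(K_i^{x_i},K_j^{x_j})$ for a bilinear form
$$
\Gamma(S,T)=\sum_{y,u}w(y,u)\,S(y_i\mid y_{\mathrm{pa}(i)},u_i)\,T(y_j\mid y_{\mathrm{pa}(j)},u_j).
$$
Let $S,S',T$ be stochastic. The weights representing $S-S'$ sum to zero and have norm at most $2\Lambda$. Hence
$$
|\Gamma(S-S',T)|\le\Lambda^2\,\mathrm{osc}_i\,g.\tag{6}
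$$

Let $D$ be a difference of two stochastic tables at $j$. Since $i$ is a parent of $j$, we can split $D$ into $D_1=D\,1\{y_i\ne1\}$ and $D_2=D\,1\{y_i=1\}$. Each part is again a difference of two stochastic tables.

For $b=1,2$, let $S_b$ be the table that sets $Y_i=b$. Then $\Gamma(S_b,D_b)=0$, so (6) gives
$$
|\Gamma(S,D)|\le\sum_{b=1}^2|\Gamma(S-S_b,D_b)|\le4\Lambda^2\,\mathrm{osc}_i\,g.
$$
Taking $S=K_i^{x_i}$ and $D=K_j^{x_j}-K_j^{x_j'}$ proves (i).

(ii) The function $f_o$ is multilinear in the tables. Product weights of the stated norm can therefore replace the mechanisms on $B$ by any stochastic tables.

Set each parent of $j$ to state 1. Along $\pi$, use deterministic tables that relay whether $Y_j=1$ and ignore all other inputs. Arrange that $Y_o$ maximises $h_o$ if $Y_j=1$ and minimises it otherwise. The result is
$$
\phi(x_j)=\sum_{u_j,y_j}\mathbb P(U_j=u_j)\,K_j^{x_j}(y_j\mid 1,\dots,1,u_j)\,\eta(y_j),
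$$
where $\max\eta-\min\eta\ge\gamma$. When $r=0$ the same holds with $\eta=h_o$.

Substituting two suitable point masses for $K_j^{x_j}$ gives values at least $\gamma$ apart. By $\Lambda$-richness at $j$, they differ by at most $\Lambda\,\mathrm{osc}_j\,\phi$. ∎

**Theorem 3 (Identifiability under confounding).** Suppose that two confounded models satisfy Assumption 1, have rich mechanisms and have the same functions $f_o$, $o\in O$. Then they have the same DAG. Their state spaces, confounder laws and measurement functions need not agree.

*Proof.* Suppose that we know a directed path $\pi_j$ from $j$ to some $o\in O$. By acyclicity, no node of $\pi_j$ is a parent of $j$. For $i\notin\pi_j$, Lemma 4 shows that
$$
i\notin\mathrm{pa}(j)\iff\text{some }(i,j)\text{-section of }f_o\text{ varies with }x_j\text{ but not with }x_i.\tag{7}
$$
Thus $f_o$ and $\pi_j$ determine $\mathrm{pa}(j)$.

Start from the paths of length zero at the measured nodes and proceed breadth first. When a node $i$ without a path is found to be a parent of $j$, give it the path $i\to\pi_j$. By Assumption 1 every node is reached. ∎

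**Remark 3.** Consider a rich model in the sense of Definition 1. The construction in Lemma 4(ii), with other parent states and other relayed events, recovers each entry of $K_j^{x_j}$ as a linear functional of the corresponding $j$-slice of $F$. The hull of these slices therefore has dimension $(k_j-1)\prod_{l\in\mathrm{pa}(j)}k_l$. Since Theorem 3 gives the graph, the numbers of states can be found recursively. They need not be known in advance within this class.

### 2.5 Estimating the graph from data

Suppose that we have $n$ independent observations. We first give a score-based estimator in the setting of Theorem 1, which makes no use of the law of $X$.

Let $\mathcal M_H$ be the set of responses of models on $H$ with the given state spaces. Let $\ell_n(F')$ be the conditional log-likelihood of a response $F'$, and let $|H|$ be the number of edges of $H$. Define
$$
S_n(H)=\sup_{F'\in\mathcal M_H}\ell_n(F')-\tau_n|H|.
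$$

**Theorem 4 (Consistency).** Suppose that Assumptions 1 and 2 hold, that $\tau_n\to\infty$ and that $\tau_n/n\to0$. Then, with probability tending to one, $G$ is the unique maximiser of $S_n$ over all DAGs on $V$.

*Proof.* Let $\hat F$ be the empirical response, which maximises $\ell_n$. The multinomial likelihood ratio $\ell_n(\hat F)-\ell_n(F)$ is $O_{\mathbb P}(1)$. Hence $S_n(G)=\ell_n(\hat F)-\tau_n|G|-O_{\mathbb P}(1)$. There are finitely many $H\ne G$, each falling under one of two cases.

Case (a): $H$ contains $G$. Then $S_n(H)\le\ell_n(\hat F)-\tau_n(|G|+1)$.

Case (b): $H$ does not contain $G$. By Theorem 1, $F$ lies outside the compact set $\mathcal M_H$. Since $\hat F\to F$ and $X$ has full support, Pinsker's inequality gives a constant $\kappa>0$ such that $S_n(H)\le\ell_n(\hat F)-\kappa n$ with probability tending to one.

In both cases $S_n(H)<S_n(G)$ with probability tending to one. ∎

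Maximising this score may be expensive. The criterion (7) leads to an efficient procedure when the law of $X$ is known, as in a designed cross or a randomised screen. We count the evaluation of a conditional probability of $X$ as one operation.

**Theorem 5 (Efficient recovery).** Consider $\Lambda$-rich confounded models on $p\ge2$ nodes with in-degree at most $d$, in which every node has a directed path of length at most $L$ to $O$. Suppose that the law of $X$ is known and that $\mathbb P(X_i=x_i\mid X_{V\setminus\{i\}})\ge\alpha>0$ for all $i$ and $x_i$.

There are a constant $C=C(\Lambda,\alpha)$ and an algorithm, given $\Lambda,\gamma,d,L$, that returns $G$ with probability at least $1-\delta$ whenever
$$
n\ge C^{L+d+1}\gamma^{-2}\log(p/\delta).
$$
Its running time is $p^{d+2}$ times a polynomial in $n$.

*Proof.* Put
$$
m=\max_im_i\le1/\alpha,\qquad s=L+d+2,\qquad W=\Lambda^{L+d},\qquad \varepsilon=\frac{\gamma}{21\Lambda^3W}.
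$$
For $J\subseteq V$ with $|J|\le s$, define
$$
f_o^J(\xi)=\mathbb E\,f_o(\xi,X_{V\setminus J})
=\mathbb E\left[\frac{Z_o\,1\{X_J=\xi\}}{\mathbb P(X_J=\xi\mid X_{V\setminus J})}\right].
$$
Let $\hat f_o^J(\xi)$ be the sample version of the last expression. By the chain rule the denominator is at least $\alpha^s$. There are at most $p(pm+1)^s$ triples $(o,J,\xi)$. By Hoeffding's inequality, all the estimates are within $\varepsilon$ of their targets with probability at least $1-\delta$ once
$$
n\ge\tfrac12\,\alpha^{-2s}\varepsilon^{-2}\log\big(2p(pm+1)^s/\delta\big).
$$
This follows from the stated bound for a suitable $C$. We work on this event.

Run the breadth-first search of Theorem 3, replacing (7) by the following test. For each $D\subseteq V\setminus(\pi_j\cup\{i\})$ with $|D|\le d$, put $J=\pi_j\cup D\cup\{i\}$. Look for weights $\lambda(x_{J\setminus\{i,j\}})$ such that $\hat g=\sum\lambda\hat f_o^J$ satisfies
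$$
\|\lambda\|_1\le W,\qquad \mathrm{osc}_i\,\hat g\le2W\varepsilon,\qquad \mathrm{osc}_j\,\hat g\ge\gamma/\Lambda-2W\varepsilon.\tag{8}
$$
Declare $i$ a parent of $j$ if no $D$ admits such weights. Halt if a path longer than $L$ is produced.

As long as all tests have been correct, $\pi_j$ is a shortest path to $O$, so $|J|\le s$. If $i\notin\mathrm{pa}(j)$, then Lemma 4(ii) supplies a solution of (8) with $D=\mathrm{pa}(j)$.

Suppose instead that $i\in\mathrm{pa}(j)$ and that (8) has a solution. Then $g=\sum\lambda f_o^J$ is a section with $\mathrm{osc}_i\,g\le4W\varepsilon$ and $\mathrm{osc}_j\,g\ge\gamma/\Lambda-4W\varepsilon$. Lemma 4(i) gives $\gamma/\Lambda\le20\Lambda^2W\varepsilon$, contrary to the choice of $\varepsilon$. So every test is correct.

There are at most $p^{d+2}$ triples $(j,i,D)$. For each, enumerate the at most $m^3$ choices of $(x_i,x_j,x_j')$ that could witness the last inequality in (8). Each choice gives a linear program with $O(m^s)$ variables and constraints, and $m^s\le n$. ∎

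**Remark 4.** The parameter $L$ refers to shortest paths, so the depth of $G$ is unrestricted. If $L=O(\log p)$ and $d,\Lambda,\alpha,\gamma$ are fixed, then time and sample size are both polynomial in $p$, even with one measured node.

## 3 Results

### 3.1 Worked examples

**Example 1 (Two unmeasured regulators).** Let $p=3$ and $O=\{3\}$, with binary states and rich mechanisms. Five DAGs satisfy Assumption 1, and none of them entails a conditional independence among $X_1,X_2,X_3,Y_3$. Let $\rho_j$ be the dimension of the hull of the $j$-slices of $F$. Remark 3 gives the following values, which distinguish all five.

| Graph | $\rho_1$ | $\rho_2$ | $\rho_3$ |
|---|---|---|---|
| $1\to2\to3$ | 1 | 2 | 2 |
| $2\to1\to3$ | 2 | 1 | 2 |
| $1\to3\leftarrow2$ | 1 | 1 | 4 |
| $1\to3\leftarrow2$ and $1\to2$ | 1 | 2 | 4 |
| $1\to3\leftarrow2$ and $2\to1$ | 2 | 1 | 4 |

In the last three graphs both regulators act directly on the measured node. The presence and direction of an edge between them are nevertheless visible.

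**Example 2 (A cascade determined by two binary measurements).** Let $G$ have all edges $i\to i+1$ and $i\to i+2$. Take binary states, five-valued secondary variables and $O=\{p-1,p\}$. Almost all such mechanisms are rich. Each $j\le p-2$ has two children, and neither $j-1$ nor $j-2$ is a parent of $j+2$, so every node is pinned. By Theorems 1 and 2, the response determines the graph and every mechanism up to labels, for any $p$.

### 3.2 Limits on recovery

**Example 3 (Too few values).** Consider the chain $1\to2\to3$, with $k$ states per node, $O=\{3\}$ and $m_2\le k$. Put $\tilde Y_2=X_2$. Draw $\tilde Y_1$ from the law of $Y_2$ given $(X_1,X_2)$, and apply $K_3$ to $\tilde Y_1$. This is a model on $2\to1\to3$ with the same response, whatever the true mechanisms.

Secondary variables therefore need more than $k$ values in general. The same construction shows that the competitor in Theorem 1 cannot be allowed unlimited state spaces.

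**Example 4 (Linear models).** In a linear-Gaussian CDAG with one measured node, the law of that node given $X$ is a Gaussian linear regression. It can be reproduced by a star graph pointing into the measured node. The phenomenon studied here is thus absent from the linear-Gaussian model, in which secondary variables do not interact.

We end by showing that the exponential dependence on $L$ in Theorem 5 is unavoidable.

**Theorem 6 (Sample size).** Let $L\ge1$ and $M=p-L-1>4$. Consider the class of Theorem 5 with $d=1$, $\Lambda=5$, $\alpha=1/3$ and $\gamma=1$. Any estimator that returns $G$ with probability at least $1/2$ throughout this class needs
$$
n\ge\tfrac12\,12^L\log(M/4).
$$

*Proof.* Code the states as $\pm1$. Use no confounders, put $Z_o=(1+Y_o)/2$, and let the $X_i$ be independent and uniform on $\{1,2,3\}$. For $x=1,2,3$, give a node whose parent has value $y$ the conditional means $0$, $1/2$ and $y/2$ respectively. Give a root the means $0$, $1/2$ and $0$.

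A stochastic table has mean $a+by$ with $|a|+|b|\le1$, where $b=0$ at a root. It is represented by the weights $(1-2a-2b,\,2a,\,2b)$, so the model is $5$-rich.

Take a chain $v_0\to\dots\to v_L$ in which only $v_L$ is measured. Let the other $M$ nodes be measured roots, exactly one of which is a parent of $v_0$. This gives $M$ graphs, all with the same joint law for $X$ and the roots.

Given $X$ and the roots, the law of $Y_{v_L}$ depends on the graph only if all $L+1$ secondary variables on the chain equal 3. Its mean is then $\pm2^{-L-1}$. The Kullback–Leibler divergence between laws on $\{\pm1\}$ with means $t$ and $t'$ is at most $(t-t')^2/(1-t'^2)$. The divergence per observation between any two of the models is therefore at most
$$
3^{-L-1}\cdot\tfrac43\cdot4^{-L}\le12^{-L}.
$$
By Fano's inequality, the worst-case error probability is at least $1-(n\,12^{-L}+\log2)/\log M$. Requiring this to be at most $1/2$ gives the result. ∎

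For fixed $d\ge1$, $\Lambda\ge5$, $\alpha\le1/3$ and $\gamma\le1$, Theorems 5 and 6 together show that the minimax sample size is $e^{\Theta(L)}\log p$, uniformly over $L\ge1$ and $p\ge2L+10$.

## 4 Conclusions

Secondary variables were introduced to orient edges between measured variables. In finite-state networks they can also take the place of the measurements. The sinks suffice to determine the graph, and they determine the distributions and mutual effects of the pinned nodes. In the setting of Theorem 5, measuring further nodes helps by shortening the distance $L$, on which the worst-case sample size depends exponentially.

These results assume finite state spaces and that each $X_i$ acts on one primary variable only. They are theoretical, and the constants in Theorem 5 have not been optimised for practical use.

Three questions remain open. (i) Assumption 2(b) uses a number of values linear in the in-degree, while Example 3 shows only that more than $k$ are needed. A bound depending on $k$ alone may suffice. (ii) Theorems 3 and 5 require richness, and we do not know whether they extend to generic mechanisms with fewer values. (iii) Theorem 4 allows the law of the secondary variables to be unknown, but an efficient algorithm for that case remains to be found.
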